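\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\C{\mathbb C}
\def\N{\mathbb N}
\def\Z{\mathbb Z}
\def\T{\mathbb T}
\def\E{\mathbb E}
\def\1{\mathbf 1}
\def\calL{\mathcal L}
\def\calN{\mathcal N}
\def\calW{\mathcal W}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The Weiss conjecture for positive contraction semigroups on $L^p$-spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we determine when the Weiss resolvent condition characterizes the $L^p$-admissibility of positive finite-rank control operators for positive contraction semigroups on Lebesgue spaces. If the state space is $L^p$ with $1<p\le 2$, we prove that such an operator $B$ is infinite-time $L^p$-admissible if and only if $\lambda^{1/p}\|R(\lambda,A_{-1})B\|$ is bounded for $\lambda>0$. No analyticity is assumed, and the input space may be any $AM$-space. This is an $L^p$-counterpart of the Hilbert space theorem of Jacob and Partington. The range of exponents is exact: for $1<p<\infty$ and $1\le r<\infty$, the criterion is valid for all such systems on $L^r$ precisely when $r=p\le 2$. For $1<p<2$ it also fails without contractivity, without positivity of $B$, and for the input space $\ell^p$. As an application, we obtain a generation criterion for positive rank-one feedback of critical strength on $L^p$, $1<p\le2$.
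\end{abstract}

\maketitle

\section{Introduction}
We are concerned with the linear system
\begin{equation}\label{sys}
\dot z(t)=A_{-1}z(t)+Bu(t),\qquad y(t)=Cz(t),\qquad z(0)=x,
\end{equation}
where $A$ generates a positive $C_0$-semigroup $\T=(T(t))_{t\ge0}$ on a Banach lattice $X$, and $B,C$ are positive and unbounded. The first question about \eqref{sys} is whether $B$ is $L^p$-admissible, that is, whether $L^p$-inputs keep the state in $X$. Testing on exponential inputs shows that infinite-time admissibility implies
\begin{equation}\label{W}
\calW(B):=\sup_{\lambda>0}\lambda^{1/p}\|R(\lambda,A_{-1})B\|<\infty .
\end{equation}
This condition involves only the stationary problem. Its sufficiency, in general with $\lambda$ ranging over a half-plane, is known as the \emph{Weiss conjecture} \cite{W91}.

For $p=2$, Jacob and Partington \cite{JP} proved the conjecture for all contraction semigroups on Hilbert spaces and finite-dimensional inputs. Neither restriction can be removed \cite{JPP,JZ}. For $1<p<\infty$ with $p\neq2$, the affirmative results we know of require special structure. They concern analytic semigroups, following Le Merdy \cite{LM} and Haak and Kunstmann \cite{HK}, or diagonal and normal semigroups; see \cite{JPP2} and the survey \cite{PS}. In particular, they do not cover transport and kinetic equations on $L^p$.

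These equations are, however, positive and contractive after rescaling. In this paper, we show that positivity can take the place of the Hilbert space structure. We have three goals:
\begin{itemize}
\item[(1)] We prove the Weiss conjecture for positive finite-rank control operators and positive contraction semigroups on $L^p$, $1<p\le2$.
\item[(2)] We determine the exact range of exponents and show that the other assumptions cannot be dropped.
\item[(3)] We deduce a generation theorem for positive rank-one feedback.
\end{itemize}
We comment on each in turn.

(1) Theorem \ref{main} states that, for these systems, the admissibility constant is comparable to $\calW(B)$, with constants depending only on $p$ when the input space is an $AM$-space. The case $p=2$ follows from \cite{JP}; our contribution is the range $1<p<2$. By duality we also characterize the admissible positive observation operators with values in an $AL$-space, for positive contraction semigroups on $L^p$ with $2\le p<\infty$ (Corollary \ref{obs}). The proof splits the state into two parts. The first is estimated by interpolating between $L^1$ and a Carleson embedding, with weights built from the system itself. The second is dominated, with a smaller exponent, by the state of a new positive system which again satisfies the Weiss condition. Hence the best constant $\calN$ on a finite horizon satisfies $\calN^p\le c_p(1+\calN)$.

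(2) For scalar positive inputs and positive contraction semigroups on $L^r$, condition \eqref{W} always implies $L^p$-admissibility exactly when $r=p\le 2$ (Theorem \ref{sharp}). Proposition \ref{counter} deals with the remaining assumptions. In particular, the conjecture fails for a positive scalar input and a positive bounded analytic semigroup on $\ell^2$.

(3) Let $1<p\le 2$, and let a positive admissible output of the strength of a boundary flux be fed back through a positive control element, with transfer function eventually less than one. For positive quasi-contractive semigroups on $L^p$, Theorem \ref{feedback} shows that the closed-loop operator is a generator if and only if the control element satisfies the resolvent estimate for large $\lambda$.

Let us turn to the literature on positive systems. Their admissibility was studied by Wintermayr \cite{Wint}. Our starting point is the work of El Gantouh \cite{EG}, who developed the feedback theory of positive $L^p$-well-posed systems and obtained admissibility from the lower bound $\|R(\lambda_0,A)x\|\ge c\|x\|$ on $X_+$; see also \cite{ELLC}. That hypothesis makes every positive $B$ admissible, and under a compactness assumption it forces $X$ to be an $L^1$-space \cite[Appendix B]{AGPS}. Arora, Gl\"uck, Paunonen and Schwenninger \cite{AGPS} gave sufficient conditions for $L^\infty$-admissibility and, under ultracontractivity, for $L^p$-admissibility above a threshold exponent. In contrast, \eqref{W} is necessary and sufficient in our setting, and so it decides the borderline cases.

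Section \ref{S2} contains the main estimate, in discrete time. Section \ref{S3} transfers it to control and observation operators. The counterexamples are in Section \ref{S4} and the application is in Section \ref{S5}.

\smallskip
\textbf{Notations and preliminaries.} Throughout, $1<p<\infty$ and $1/p+1/q=1$. We write $\lesssim$ for an inequality up to a constant depending only on $p$. Banach lattices are real and are complexified when needed. A Banach lattice is an $AM$-space if $\|x\vee y\|=\max\{\|x\|,\|y\|\}$ for $x,y\ge0$, and an $AL$-space if its norm is additive on the positive cone. A finite-dimensional Banach lattice is lattice isomorphic to a space of either kind.

We denote by $X_1$ the space $D(A)$ with the graph norm, by $X_{-1}$ the extrapolation space, and by $T_{-1}(t)$, $A_{-1}$ the extensions of $T(t)$, $A$. The cone $X_{-1,+}$ is the closure of $X_+$ in $X_{-1}$, and $X\cap X_{-1,+}=X_+$ by \cite[Proposition 2.3]{BJVW}. An operator $B\in\calL(U,X_{-1})$ is \emph{$L^p$-admissible} if
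\[
\Phi_\tau u=\int_0^\tau T_{-1}(\tau-s)Bu(s)\,ds
\]
defines a bounded map $L^p([0,\tau];U)\to X$ for some, hence all, $\tau>0$. It is \emph{infinite-time} $L^p$-admissible if $\kappa(B):=\sup_\tau\|\Phi_\tau\|<\infty$. Likewise, $C\in\calL(X_1,Y)$ is $L^p$-admissible if $\|CT(\cdot)x\|_{L^p([0,\tau];Y)}\le c\|x\|$ on $D(A)$, and infinite-time $L^p$-admissible if this holds with $\tau=\infty$.

Besides Doob's maximal inequality, Stein's interpolation theorem \cite{Stein} and Carleson's embedding theorem \cite{Garnett}, we use the following result, stated in its dual form.

\begin{theorem}[Jacob--Partington \cite{JP}]\label{JPthm}
Let $\T$ be a contraction semigroup on a complex Hilbert space and let $b\in X_{-1}$. If $\sup_{\re\lambda>0}(\re\lambda)^{1/2}\|R(\lambda,A_{-1})b\|$ is finite, then $b$ is infinite-time $L^2$-admissible.
\end{theorem}
Applying this to direct sums shows that $\kappa(b)$ is at most an absolute constant times the supremum.

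\section{Positive discrete-time control systems}\label{S2}
In this section $1<p<2$, and all time intervals are intervals of integers. For an operator $S$ and a vector $b$ we write
\[
\Phi u=\sum_{t\ge0}u(t)S^tb,\qquad \Phi(I)=\sum_{t\in I}S^tb .
\]
The next theorem is the core of the paper. For its Hilbert space analogue, see Harper \cite{Harper}.

\begin{theorem}\label{disc}
Let $1<p<2$, let $S$ be a positive contraction on $X=L^p(\mu)$, and let $b\in X_+$ satisfy $\|\Phi([0,h))\|^p\le h$ for all $h\ge1$. Then $\|\Phi u\|\lesssim\|u\|_{p}$ for every finitely supported sequence $u$.
\end{theorem}

Fix $M\ge1$ and put $L=2^{M+3}$. Let $\calN$ be the least constant such that $\|\Phi u\|\le\calN\|u\|_p$ for \emph{all} triples $(X,S,b)$ as in the theorem and all $u$ supported in $[0,2^{M+1})$. It is finite, since $\|S^tb\|\le1$. We have to bound it independently of $M$.

\subsection{A martingale model}
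It suffices to bound $\|\Phi u\|$ under the following assumption.
\begin{itemize}
\item[(H)] $X=\ell^p_d$, all entries of $S$ and $b$ are strictly positive, $\|S\|=1$, and $\|\Phi(I)\|^p\le|I|$ for every interval $I\subset[0,\infty)$ with $|I|\le L$.
\end{itemize}
Indeed, the averaging projections $P$ associated with finite families of disjoint sets of finite positive measure are positive contractions. They converge strongly to the identity, and their ranges are lattice isometric to spaces $\ell^p_d$. Replace $(S,b)$ by $(PSP\oplus1,Pb\oplus0)$, add $\varepsilon$ to all entries, and divide the matrix by its norm. As $\varepsilon\to0$ and $P\to I$, we recover $\|\Phi u\|$ for each finitely supported $u$. After multiplying the vector by a factor tending to $1$, we have $\|\Phi([0,h))\|^p\le h$ for $h\le L$. Contractivity gives the same bound on translated intervals.

Assume (H) from now on. Products and powers of vectors are taken entrywise. The following construction is a finite version of the dilations of Akcoglu \cite{Ak} and Rota \cite{Rota}.

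Choose $x\ge0$ with $\|x\|=\|Sx\|=1$. The equality case of H\"older's inequality gives $S^\top(Sx)^{p-1}=x^{p-1}$, so $x$ is strictly positive. Set
\[
\alpha_{ij}=S_{ij}\frac{x_j}{(Sx)_i},\qquad \beta_{ij}=S_{ij}\Big(\frac{(Sx)_i}{x_j}\Big)^{p-1},\qquad S_z=(\alpha_{ij}^{1-z}\beta_{ij}^z)_{i,j}.
\]
Then $\sum_j\alpha_{ij}=1$, $\sum_i\beta_{ij}=1$ and $S_{1/p}=S$.

Give the point $(i_0,\dots,i_L)$ of $\Omega=\{1,\dots,d\}^{L+1}$ the mass $\prod_{k<L}\alpha_{i_{k+1}i_k}$. Unmarked integrals are taken over $\Omega$. Let $\E_r$ be the conditional expectation onto the $\sigma$-algebra $\mathcal F_r$ generated by $i_r,\dots,i_L$. These $\sigma$-algebras decrease with $r$. For $y\in\C^d$ put
\[
\Lambda_r=\prod_{r\le k<L}\frac{\beta_{i_{k+1}i_k}}{\alpha_{i_{k+1}i_k}},\qquad J_r^zy=\Lambda_r^z\,y_{i_r}.
\]
Summing over the coordinates gives
\begin{equation}\label{model}
\int\Lambda_r\,y_{i_r}=\sum_iy_i,\qquad \E_{r+1}J^z_r=J^z_{r+1}S_z .
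\end{equation}
Hence, for $\frac12\le\re z\le1$, the map $J_r^z$ is an isometry of $\ell_d^{1/\re z}$ into $L^{1/\re z}(\Omega)$, and $S_z$ is a contraction on $\ell_d^{1/\re z}$. We abbreviate
\[
y^{[r]}=J_r^{1/p}S^ry=\E_r\,y^{[0]}\qquad(0\le r\le L).
\]

We may assume that $u\ge0$ and $u(0)=u(1)=0$. For $0\le m<M$, and \emph{always with $\ell=2^m$}, put
\[
D_m=[2\ell,4\ell),\quad I_m=[\ell,9\ell),\quad W_m=\Phi([0,16\ell)),\quad u_m=u\1_{D_m},\quad v_m=\Phi u_m .
\]
Note that $\|W_m\|^p\le16\ell$. For any choice of times $r_m\in D_m$ we have
\begin{equation}\label{split}
(\Phi u)^{[0]}=\mathcal Ru+\Pi u,\qquad \mathcal Ru=\sum_m\big(v_m^{[0]}-v_m^{[r_m]}\big),\qquad \Pi u=\sum_mv_m^{[r_m]} .
\end{equation}
Thus $\mathcal Ru$ collects the parts of the $v_m$ that are lost within $r_m$ further steps, and $\Pi u$ collects the parts that persist.

\subsection{The part that is lost}
Put $a=2-p\in(0,1)$ and $\psi(\xi,w)=|\xi|^2w^{-a}$ for $\xi\in\C$, $w>0$. We need a quantitative form of the convexity of $\psi$.

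\begin{lemma}\label{breg}
Let $\zeta=-a/2+i\tau$ with $\tau\in\R$. For $\xi,\xi'\in\C$ and $w,w'>0$,
\[
\frac{|\xi w^\zeta-\xi'(w')^{\zeta}|^2}{1+\tau^2}\lesssim \psi(\xi,w)-\psi(\xi',w')-d\psi_{(\xi',w')}(\xi-\xi',w-w').
\]
\end{lemma}
\begin{proof}
By homogeneity we may take $w'=1$. The right-hand side then equals
\[
|\xi w^{-a/2}-\xi'w^{a/2}|^2+|\xi'|^2\chi(w),\qquad \chi(w)=1-a+aw-w^a .
\]
The function $\chi$ is positive except for a zero of order two at $w=1$. Moreover $\chi(0)=1-a$ and $\chi(w)\sim aw$ at infinity. Therefore $|w^{a/2}-w^{-i\tau}|^2\lesssim(1+\tau^2)\chi(w)$. It remains to note that
\[
|\xi w^\zeta-\xi'|\le|\xi w^{-a/2}-\xi'w^{a/2}|+|\xi'|\,|w^{a/2}-w^{-i\tau}| .\qedhere
\]
\end{proof}

For $y\in\C^d$ and a strictly positive vector $W$, let $\Psi(y,W)=\sum_i\psi(y_i,W_i)$. This is decreasing in $W$, and $\int\psi(y^{[r]},W^{[r]})=\Psi(S^ry,S^rW)$ by \eqref{model}.

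Let $\re z=\frac12$ and $\zeta=pz-1=-a/2+i\tau$. Then $J_0^z(yW^\zeta)=y^{[0]}(W^{[0]})^\zeta$. The distance of this function to $L^2(\mathcal F_r)$ is at most its distance to $y^{[r]}(W^{[r]})^\zeta$. Apply Lemma \ref{breg} and integrate. The term with $d\psi$ has integral zero by the martingale property, and we obtain
\begin{equation}\label{diss}
0\le\|yW^\zeta\|_2^2-\|S_z^r(yW^\zeta)\|_2^2\lesssim(1+\tau^2)\big(\Psi(y,W)-\Psi(S^ry,S^rW)\big)
\end{equation}
for $0\le r\le L$. In particular $\Psi(Sy,SW)\le\Psi(y,W)$.

\begin{proposition}\label{Rprop}
For every choice of the times $r_m$, we have $\|\mathcal Ru\|_p\lesssim\|u\|_p$.
\end{proposition}
\begin{proof}
For $\frac12\le\re z\le1$ put $\Delta^z_r=J_r^z-J^z_{r+1}S_z$. Let $c_{m,x}=(S^xb)W_m^{pz-1}$ for $x\in I_m$, and $c_{m,x}=0$ for all other $x\in\Z$. Define
\[
g_m(t)=\frac1\ell\sum_{k=0}^{\ell-1}S_z^kc_{m,t-k},\qquad
\mathcal R^zu=\sum_m\sum_{s\in D_m}u(s)\sum_{0\le r<r_m}\Delta_r^z\,g_m(r+s),
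\]
where $u$ may now be complex. This is an analytic family of matrices, bounded on the strip. For $z=1/p$ and $t\in[2\ell,8\ell)$ we have $g_m(t)=S^tb$. The sum over $r$ then telescopes, so $\mathcal R^{1/p}=\mathcal R$. By Stein's interpolation theorem it suffices to prove
\begin{align}
\|\mathcal R^zu\|_1&\lesssim\|u\|_1 &&(\re z=1),\label{L1}\\
\|\mathcal R^zu\|_2&\lesssim(1+|\im z|)\|u\|_2 &&(\re z=\tfrac12).\label{L2}
\end{align}

\emph{Step 1: proof of \eqref{L1}.} Fix $s\in D_m$. The coefficient of $u(s)$ is
\[
\frac1\ell\sum_{x\in I_m}\sum_r\Delta_r^zS_z^{r+s-x}c_{m,x},
\]
where $r$ runs through the interval given by $0\le r<r_m$ and $0\le r+s-x<\ell$. The inner sum telescopes, so its $L^1$-norm is at most $2\|c_{m,x}\|_1$. Finally,
$\sum_x\|c_{m,x}\|_1=\langle\Phi(I_m),W_m^{p-1}\rangle\le16\ell$.

\emph{Step 2: a Carleson condition.} From now on $\re z=\frac12$ and $\zeta=pz-1=-a/2+i\tau$. Put $V=(I-S_z^*S_z)^{1/2}$ and $k_m=Vg_m$. We claim that, for all integers $h\ge1$ and all $\theta\in\R$,
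\begin{equation}\label{carl}
\sum_{m:\,2^m\ge h}\ \sum_{t\in\Z}\Big\|\sum_{j=0}^{h-1}e^{ij\theta}k_m(t+j)\Big\|_2^2\lesssim(1+\tau^2)h .
\end{equation}
Let $I$ be an interval and $|\varepsilon_x|\le1$. Since $\Phi(I\cap I_m)\le W_m$, we have
\begin{equation}\label{triv}
\Big\|\sum_{x\in I}\varepsilon_xc_{m,x}\Big\|_2^2\le\|\Phi(I\cap I_m)\|_p^p\le|I\cap I_m| .
\end{equation}
Fix $m$ and put $Y_x=\sum_{j<h}e^{ij\theta}c_{m,x+j}$. By the Cauchy--Schwarz inequality, the $m$-th term of \eqref{carl} is at most
\[
\frac1\ell\sum_x\sum_{k<\ell}\|VS_z^kY_x\|_2^2=\frac1\ell\sum_x\big(\|Y_x\|_2^2-\|S_z^\ell Y_x\|_2^2\big).
\]
There are at most $2h$ values of $x$ for which $[x,x+h)$ meets $I_m$ without being contained in it. By \eqref{triv} they contribute at most $2h^2/\ell$.

If $[x,x+h)\subset I_m$, then $Y_x=(S^xb_\theta)W_m^\zeta$, where $b_\theta=\sum_{j<h}e^{ij\theta}S^jb$. Among these at most $8\ell$ values, let $x_m$ give the largest summand. Put $\Psi_m=\Psi(S^{x_m}b_\theta,W_m)=\|Y_{x_m}\|_2^2\le h$, and $\Psi_m=0$ for $m\ge M$. If $m+4<M$, then $n=x_{m+4}-x_m$ lies in $[\ell,144\ell]$, so $S^nW_m\le W_{m+4}$. The two monotonicity properties of $\Psi$ give
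\[
\Psi_{m+4}\le\Psi(S^{x_m+n}b_\theta,S^nW_m)\le\Psi(S^{x_m+\ell}b_\theta,S^\ell W_m).
\]
By \eqref{diss}, the $m$-th term of \eqref{carl} is therefore
\[
\lesssim h^22^{-m}+(1+\tau^2)(\Psi_m-\Psi_{m+4}).
\]
Summing over $m$ proves \eqref{carl}.

Write $\widehat k(w)=\sum_tk(t)w^t$. We have $|\sum_{j<h}e^{ij(\theta-\varphi)}|\ge h/2$ for $|\theta-\varphi|\le1/h$. So Plancherel's theorem and \eqref{carl} yield
\[
\sum_{2^m\ge h}\int_{|\varphi-\theta|\le1/h}\|\widehat k_m(e^{i\varphi})\|_2^2\,d\varphi\lesssim\frac{1+\tau^2}h .
\]
Place the measure $\|\widehat k_m(e^{i\varphi})\|_2^2\,d\varphi$ on the circle of radius $\varrho_m=\exp(-2^{-m})$. The last estimate says that the sum of these measures is a Carleson measure on the unit disc, with constant $\lesssim1+\tau^2$.

Moreover, $\widehat k_m(e^{i\varphi})=\ell^{-1}\sum_{k<\ell}e^{ik\varphi}VS_z^kY$ with $Y=\sum_xe^{ix\varphi}c_{m,x}$. Hence, by the Cauchy--Schwarz inequality and \eqref{triv},
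\begin{equation}\label{sup}
\|\widehat k_m(e^{i\varphi})\|_2^2\le\ell^{-1}\|Y\|_2^2\le8 .
\end{equation}

\emph{Step 3: proof of \eqref{L2}.} By \eqref{model}, the ranges of the $\Delta_r^z$ are mutually orthogonal and $\|\Delta^z_ry\|_2=\|Vy\|_2$. So $\|\mathcal R^zu\|_2$ is the norm in $\ell^2(\N_0;\C^d)$ of
\[
r\mapsto\sum_m\1_{\{r<r_m\}}\sum_su_m(s)k_m(r+s).
\]
Pair this sequence with a finitely supported $F$, and put $F_m=F\1_{[0,r_m)}$. On the unit circle, the sequence $s\mapsto\sum_r\langle k_m(r+s),F_m(r)\rangle$ has transform $\langle\widehat k_m,\widehat F_m\rangle$. It therefore suffices to show that
\[
\sum_m\int_0^{2\pi}\|\widehat k_m(e^{i\varphi})\|_2^2\,\|\widehat F_m(e^{i\varphi})\|_2^2\,d\varphi\lesssim(1+\tau^2)\|F\|_2^2 .
\]
With $\widehat F(\varrho_me^{i\varphi})$ in place of $\widehat F_m(e^{i\varphi})$, this is Carleson's embedding theorem, applied to each coordinate of $\widehat F$. By \eqref{sup}, the difference of these two functions contributes at most a constant times
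\[
\sum_r\|F(r)\|_2^2\sum_m\big|\1_{\{r<r_m\}}-e^{-r/2^m}\big|^2\lesssim\|F\|_2^2 .
\]
This proves \eqref{L2}.
\end{proof}

\subsection{The part that persists}
We shall linearize $\|\Pi u\|_p^p$ with the help of the following weights. Write $\xi_x=(S^xb)^{[0]}$.

\begin{lemma}\label{weights}
There are functions $H_m\ge W_m^{[0]}$ on $\Omega$, $0\le m<M$, such that
\begin{equation}\label{cost}
\int W_m^{[0]}H_m^{p-1}\lesssim2^m
\end{equation}
and such that the sequences
\[
\nu_m(t)=\1_{\{t\ge\ell\}}\,\frac1\ell\sum_{x:\ x,\,x+t\in I_m}\int\xi_x\,\xi_{x+t}\,H_m^{p-2}
\]
satisfy $\|\nu_m\|_1\le16$ and
\begin{equation}\label{newtest}
\sum_{m:\,2^m\ge h}\|\nu_m*\1_{[0,h)}\|_p^p\lesssim h\qquad(h\ge1).
\end{equation}
\end{lemma}
\begin{proof}
For $1\le h\le L$ let $f(r,h)=h^{-1}\|\Phi([r,r+h))\|^p$. Then $0\le f\le1$, and $f$ is nonincreasing in $r$.

\emph{Step 1: times of small overlap.} Write $W_m=\sum_{i=0}^{15}W_{m,i}$ with $W_{m,i}=\Phi([i\ell,(i+1)\ell))$. Suppressing $m$ in the first two symbols, set
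\[
w_r=W_m^{[r]},\qquad o_r=w_r-\max_iW_{m,i}^{[r]},\qquad \gamma_m(r)=\frac1\ell\int o_r\,w_r^{p-1}>0 .
\]
Since $o_r$ is a minimum of martingales, $\E_ro_0\le o_r$. Pointwise we have
\[
w_r^p-\sum_i(W_{m,i}^{[r]})^p\ge w_r^p-w_r(w_r-o_r)^{p-1}\ge(p-1)\,o_rw_r^{p-1}.
\]
Integration gives
\[
\tfrac{p-1}{16}\,\gamma_m(r)\le\big(f(r,16\ell)-f(r,\ell)\big)+\big(f(r,\ell)-f(r+16\ell,\ell)\big).
\]
Let $1\le n\le M$. The sum of the first bracket over $m<n$ is at most $4$. The mean of the second bracket over $r\in[2^n,2^{n+1})$ is at most $16\ell/2^n$. So we can choose $\tau_n\in[2^n,2^{n+1})$ with
\begin{equation}\label{budget}
\sum_{m<n}\gamma_m(\tau_n)\lesssim1 .
\end{equation}

\emph{Step 2: the weights.} Put $\vartheta=\min\{\frac1p,\frac{2-p}{p-1}\}$. Since $1<p<2$, we have $\vartheta>\frac{2-p}p=\frac1p-\frac1q$. Hence we can fix $\eta,\delta\in(0,1)$, depending only on $p$, such that
\begin{equation}\label{param}
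\sigma:=\eta\vartheta+\tfrac1q>\tfrac1p,\qquad 2\delta^{\sigma-1/p}<1 .
\end{equation}
For $j\ge1$, let $n_j(m)$ be the least $n\in(m,M]$ with $\gamma_m(\tau_n)\le\delta^j$, and put $t_j=\tau_{n_j(m)}$. If there is no such $n$, put $n_j(m)=M+1$ and $t_j=\infty$. Put also $t_0=0$. The sequence $(t_j)$ is nondecreasing and eventually infinite. Define $H_m$ by
\[
H_m^{p-1}=\max_{0\le r\le L}w_r^{p-1}+\sum_{j\ge1,\ t_j<\infty}\delta^{-\eta j}\,o_{t_j}w_{t_j}^{p-2}.
\]
Doob's inequality and $\E_{t_j}w_0=w_{t_j}$ give
\[
\int w_0H_m^{p-1}\lesssim\ell+\ell\sum_{j\ge1,\ t_j<\infty}\delta^{-\eta j}\gamma_m(t_j)\lesssim\ell .
\]
This is \eqref{cost}. Also $\|\nu_m\|_1\le\ell^{-1}\int w_0^2H_m^{p-2}\le\ell^{-1}\int w_0^p\le16$.

We next show that
\begin{equation}\label{gain}
\big\|\E_{t_j}(o_0H_m^{p-2})\big\|_q\lesssim\ell^{1/q}\delta^{\sigma j}\qquad(j\ge0,\ t_j<\infty).
\end{equation}
For $j=0$ this follows from $o_0H_m^{p-2}\le w_0^{p-1}$. For $j\ge1$ put $t=t_j$ and $\rho=o_t/w_t\in(0,1]$. We have $H_m^{p-1}\ge\max\{1,\delta^{-\eta j}\rho\}\,w_t^{p-1}$. As $\vartheta\le\frac{2-p}{p-1}$, this gives
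\[
H_m^{p-2}\le(\delta^{\eta j}/\rho)^{\vartheta}\,w_t^{p-2}.
\]
The right-hand side is $\mathcal F_t$-measurable, so $\E_t(o_0H_m^{p-2})\le\delta^{\eta\vartheta j}\rho^{1-\vartheta}w_t^{p-1}$. Now \eqref{gain} follows from $(1-\vartheta)q\ge1$ and $\int\rho\,w_t^p=\ell\gamma_m(t)\le\ell\delta^j$.

\emph{Step 3: a single $m$.} Let $h\le\ell$ and put
\[
G_r=\Big(\sum_{x\in\Z}\big(\Phi(I_m\cap[x,x+h))^{[r]}\big)^p\Big)^{1/p},\qquad G_\infty=0 .
\]
Fix a point of $\Omega$. For $1\le i\le8$, let $\phi_i$ be the restriction of $x\mapsto\xi_x$ to $[i\ell,(i+1)\ell)$, and let $\check\phi_i(x)=\phi_i(-x)$. Two points at distance at least $\ell$ lie in different blocks. Hence
\[
\1_{\{t\ge\ell\}}\sum_{x,\,x+t\in I_m}\xi_x\xi_{x+t}\le\sum_{i<i'}(\check\phi_i*\phi_{i'})(t).
\]
For $i\neq i'$ we have $\min\{\|\phi_i\|_1,\|\phi_{i'}\|_1\}\le o_0$. Also $\|\check\phi_i*\1_{[0,h)}\|_p=\|\phi_i*\1_{[0,h)}\|_p\le G_0$. The inequalities of Young and Minkowski therefore give
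\[
\|\nu_m*\1_{[0,h)}\|_p\lesssim\frac1\ell\int o_0H_m^{p-2}G_0 .
\]
For $t_j<\infty$ let $Q_j=(G_{t_j}-2G_{t_{j+1}})_+$. This function is $\mathcal F_{t_j}$-measurable, and $G_0\le\sum_j2^jQ_j$. By \eqref{gain},
\begin{equation}\label{single}
\|\nu_m*\1_{[0,h)}\|_p\lesssim\ell^{-1/p}\sum_j2^j\delta^{\sigma j}\|Q_j\|_p .
\end{equation}

To estimate $Q_j$, note that $(\|y\|_p-2\|y'\|_p)_+\le\|(y-2y')_+\|_p$ for nonnegative sequences $y,y'$. For numbers $s,s'\ge0$ we have
\[
(s-2s')_+^p\lesssim s^p-(s')^p-p(s')^{p-1}(s-s').
\]
Apply these inequalities to the martingales defining $G$. This gives
\[
\|Q_j\|_p^p\lesssim\int G_{t_j}^p-\int G_{t_{j+1}}^p\le\int G_0^p-\int G^p_{t_{j+1}} .
\]
At most $2h$ of the intervals $[x,x+h)$ meet $I_m$ without being contained in it. Treating them separately, and putting $f(\infty,h)=0$, we obtain
\[
\|Q_j\|_p^p\lesssim h^2+\ell h\big(f(\ell,h)-f(9\ell+t_{j+1},h)\big).
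\]
Put $d_n=f(2^n,h)-f(2^{n+1},h)$ for $0\le n<M+3$, and $d_{M+3}=f(2^{M+3},h)$. Then $d_n\ge0$ and $\sum_nd_n\le1$. If $t_{j+1}$ is finite, then $9\ell+t_{j+1}\le2^{n_{j+1}(m)+3}$. So, whether $t_{j+1}$ is finite or not,
\begin{equation}\label{emj}
\|Q_j\|_p^p\lesssim\ell h\,e_{m,j},\qquad e_{m,j}:=h2^{-m}+\sum_{n=m}^{n_{j+1}(m)+2}d_n .
\end{equation}

\emph{Step 4: summation over $m$.} Fix $j$ and $n$, and suppose that $m\le n\le n_{j+1}(m)+2$. Either $m\ge n-3$, or $m<n-3<n_{j+1}(m)$. In the second case $\gamma_m(\tau_{n-3})>\delta^{j+1}$. By \eqref{budget}, the number of such $m$ is $\lesssim\delta^{-j}$. Consequently $\sum_{2^m\ge h}e_{m,j}\lesssim\delta^{-j}$. From \eqref{single}, \eqref{emj} and Minkowski's inequality we get
\[
\Big(\sum_{2^m\ge h}\|\nu_m*\1_{[0,h)}\|_p^p\Big)^{1/p}\lesssim h^{1/p}\sum_{j\ge0}\big(2\delta^{\sigma-1/p}\big)^j .
\]
The series converges by \eqref{param}. This proves \eqref{newtest}.
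\end{proof}

The next step bounds an operator by a lower power of the best constant in its own class. The idea goes back to the Vinogradov--Senichkin test on $L^2$; see \cite{Nik}.

\begin{proposition}\label{Pprop}
The times $r_m\in D_m$ can be chosen so that $\|\Pi u\|_p^p\lesssim(1+\calN)\|u\|_p^p$.
\end{proposition}
\begin{proof}
For nonnegative numbers, $(\sum_my_m)^p\le p\sum_my_m(\sum_{l\le m}y_l)^{p-1}$. Apply this with $y_m=v_m^{[r_m]}$, and condition the $m$-th term on $\mathcal F_{r_m}$. The $r_m$ increase and $t\mapsto t^{p-1}$ is concave. So Jensen's inequality and \eqref{model} give
\[
\|\Pi u\|_p^p\le p\sum_m\Big\langle S^{r_m}v_m,\Big(S^{r_m}\sum_{l\le m}v_l\Big)^{p-1}\Big\rangle\le p\sum_m\big(N_m(r_m)+K_m(r_m)\big).
\]
Here, with $u_{-1}=0$ and $v_{-1}=0$,
\[
N_m(r)=\|S^r(v_{m-1}+v_m)\|^p,\qquad K_m(r)=\sum_{s\in D_m}u(s)\int\xi_{s+r}\Big(\sum_{s'<\ell}u(s')\xi_{s'+r}\Big)^{p-1}.
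\]
We estimate the means of these quantities over $r\in D_m$.

Young's inequality, applied in each coordinate of $\ell^p_d$, gives
\[
\sum_{r\in D_m}N_m(r)\le\|u_{m-1}+u_m\|_p^p\,\|W_m\|^p .
\]
So the means of the $N_m$ have sum $\lesssim\|u\|_p^p$.

For $Z\ge0$ and $y>0$ we have $Z^{p-1}\le y^{p-1}+Zy^{p-2}$. Use this in $K_m(r)$ with $y=u(s)H_m$, whenever $u(s)>0$. All the indices $s+r$ and $s'+r$ lie in $I_m$, and $s-s'\ge\ell$. By \eqref{cost} and the definition of $\nu_m$,
\[
\frac1{|D_m|}\sum_{r\in D_m}K_m(r)\lesssim\|u_m\|_p^p+\sum_{s\in D_m}u(s)^{p-1}(\nu_m*u)(s).
\]

Now consider a new system. Its state space is the $\ell^p$-sum of the spaces $\ell^p([0,8\cdot2^m))$, $m<M$. Its operator is the truncated right shift on each summand, and its control vector is $(\nu_m)_m$. The operator is a positive contraction. The input map $\widetilde\Phi$ sends $u$ to the family of restrictions of $\nu_m*u$. By Lemma \ref{weights}, for every $h\ge1$,
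\[
\|\widetilde\Phi([0,h))\|^p\le\sum_{2^m<h}8\cdot2^m\|\nu_m\|_1^p+\sum_{2^m\ge h}\|\nu_m*\1_{[0,h)}\|_p^p\lesssim h .
\]
The definition of $\calN$ thus gives $\|\widetilde\Phi u\|\lesssim\calN\|u\|_p$. By H\"older's inequality,
\[
\sum_m\sum_{s\in D_m}u(s)^{p-1}(\nu_m*u)(s)\le\|u\|_p^{p-1}\|\widetilde\Phi u\|\lesssim\calN\|u\|_p^p .
\]
It remains to let $r_m$ minimize $N_m+K_m$ on $D_m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{disc}]
By \eqref{split} and Propositions \ref{Rprop} and \ref{Pprop}, we have $\|\Phi u\|\lesssim(1+\calN)^{1/p}\|u\|_p$ under (H). By approximation the same holds for every triple in the theorem. Thus $\calN\lesssim(1+\calN)^{1/p}$. Since $\calN$ is finite and $p>1$, we conclude that $\calN\lesssim1$, independently of $M$.
\end{proof}

\section{Admissible positive control and observation operators}\label{S3}
We can now prove our main result.

\begin{theorem}\label{main}
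Let $1<p\le2$, let $\T$ be a positive contraction semigroup on $X=L^p(\mu)$, let $U$ be an $AM$-space, and let $B\in\calL(U,X_{-1})$ be positive. Then the following assertions are equivalent:
\begin{itemize}
\item[(i)] $B$ is infinite-time $L^p$-admissible.
\item[(ii)] $\calW(B)=\sup_{\lambda>0}\lambda^{1/p}\|R(\lambda,A_{-1})B\|<\infty$.
\end{itemize}
Moreover, $\calW(B)\le\kappa(B)\le c_p\calW(B)$, where $c_p$ depends only on $p$.
\end{theorem}
\begin{proof}
Take $u(s)=e^{-\lambda(\tau-s)}v$ and let $\tau\to\infty$. This gives $\calW(B)\le\kappa(B)$. For the converse we may assume that $\calW(B)\le1$.

First let $U=\R$, and identify $B$ with $b\in X_{-1,+}$. Approximating $b$ by elements of $X_+$ shows that $|R(\lambda,A_{-1})b|\le R(\re\lambda,A_{-1})b$ for $\re\lambda>0$. So Theorem \ref{JPthm} settles the case $p=2$.

Let $p<2$, and put $b_h=\int_0^hT_{-1}(s)b\,ds\in X_+$. Since $\1_{[0,h]}(s)\le e^{1-s/h}$, we have $b_h\le eR(1/h,A_{-1})b$. Hence $\|b_h\|\le eh^{1/p}$ for all $h>0$, and
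\[
\Big\|\sum_{t=0}^{n-1}T(h)^tb_h\Big\|=\|b_{nh}\|\le eh^{1/p}n^{1/p}.
\]
Theorem \ref{disc}, applied to $S=T(h)$ and $b_h/(eh^{1/p})$, yields
\[
\Big\|\sum_tu_tT(h)^tb_h\Big\|\lesssim\Big(h\sum_t|u_t|^p\Big)^{1/p}.
\]
For $h=\tau/n$ this says that $\|\Phi_\tau u\|\lesssim\|u\|_{L^p}$ for all step functions of mesh $\tau/n$. These functions are dense as $n$ varies, and $\Phi_\tau$ is continuous into $X_{-1}$. Thus $\kappa(b)\lesssim1$.

Finally, let $U$ be an $AM$-space and let $u\neq0$ be a step function. The supremum $v$ of the finitely many vectors $|u(s)|/\|u(s)\|$, $u(s)\neq0$, has norm one, and $|u(s)|\le\|u(s)\|v$. By positivity, $|\Phi_\tau u|\le\Phi_\tau(\|u(\cdot)\|v)$. The scalar case with $b=Bv$ completes the proof.
\end{proof}

\begin{corollary}\label{finite}
Let $1<p\le 2$ and let $\T$ be a positive semigroup on $L^p(\mu)$ with $\|T(t)\|\le e^{\omega t}$. A positive control operator $B$ on an $AM$-space is $L^p$-admissible if and only if $\|R(\lambda,A_{-1})B\|=O(\lambda^{-1/p})$ as $\lambda\to+\infty$.
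\end{corollary}
\begin{proof}
Replace $A$ by $A-\omega'$ with $\omega'>\omega$. This changes neither property, and it makes the semigroup contractive and exponentially stable. The two properties then become (i) and (ii) of Theorem \ref{main}.
\end{proof}

\begin{corollary}\label{obs}
Let $2\le p<\infty$, let $\T$ be a positive contraction semigroup on $X=L^p(\mu)$, let $Y$ be an $AL$-space, and let $C\in\calL(X_1,Y)$ be positive. Then $C$ is infinite-time $L^p$-admissible if and only if $\sup_{\lambda>0}\lambda^{1/q}\|CR(\lambda,A)\|<\infty$.
\end{corollary}
\begin{proof}
Necessity follows from H\"older's inequality. For sufficiency, let $\phi\in Y'$ agree with the norm on $Y_+$, and put $c=\phi C\in(X_1)'=(X')_{-1}$. We have $R(\lambda,A'_{-1})c=cR(\lambda,A)\ge0$. So $c=\lim_{\lambda\to\infty}\lambda R(\lambda,A'_{-1})c$ is positive. Apply Theorem \ref{main}, with exponent $q\le2$, to the dual semigroup on $L^q(\mu)$. By duality we get $\|cT(\cdot)x\|_{L^p(\R_+)}\le K\|x\|$ on $D(A)$ for some $K$. For $x\in D(A)$,
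\[
\|CT(t)\lambda R(\lambda,A)x\|\le cT(t)\lambda R(\lambda,A)|x| .
\]
The right-hand side has $L^p$-norm at most $K\|x\|$. Let $\lambda\to\infty$ and use Fatou's lemma.
\end{proof}

\section{Necessity of the assumptions}\label{S4}
The following examples fail to be admissible even in finite time. Without positivity, Hilbert space examples of the types (c) and (e) are due to \cite{JPP} and \cite{JZ}. Our construction in (e) adapts the use of the triangular part of the Hilbert transform by McIntosh and Yagi \cite{MY}.

\begin{proposition}\label{counter}
Let $1<p<\infty$ and $1\le r<\infty$. In each of the following cases there are a positive semigroup $\T$ on an $L^r$-space and an operator $B\in\calL(U,X_{-1})$ which satisfies \eqref{W} and is not $L^p$-admissible:
\begin{itemize}
\item[(a)] $r\neq p$, $\T$ is contractive, $U=\R$ and $B\ge0$.
\item[(b)] $r=p>2$, $\T$ is contractive, $U=\R$ and $B\ge0$.
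\item[(c)] $r=p$, $\T$ is contractive, $U=\ell^p$ and $B\ge0$.
\item[(d)] $r=p<2$, $\T$ is contractive, $U=\R$, and $(\re\lambda)^{1/p}\|R(\lambda,A_{-1})B\|$ is bounded on the whole right half-plane.
\item[(e)] $r=p$, $\T$ is bounded analytic, $U=\R$ and $B\ge0$.
\end{itemize}
\end{proposition}
\begin{proof}
As we may replace $A$ by $A-1$, it is enough to verify the resolvent estimates for $\re\lambda\ge1$.

\emph{Cases (b) and (c).} Let $\T$ be the nilpotent left shift on $L^p(0,1)$. The Dirac masses $\delta_n$ at the points $2^{-n}$, $n\ge1$, belong to $X_{-1,+}$, and
\[
(R(\lambda,A_{-1})\delta_n)(x)=e^{-\lambda(2^{-n}-x)}\1_{(0,2^{-n})}(x).
\]
The restrictions of these functions to $(2^{-n-1},2^{-n})$ are disjoint and have norm at most $\lambda^{-1/p}$. The remainders have norm at most $2^{-n/p}\exp(-\lambda2^{-n-1})$, and the sum of these numbers is $\lesssim\lambda^{-1/p}$. Therefore
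\[
\Big\|R(\lambda,A_{-1})\sum_na_n\delta_n\Big\|\lesssim\lambda^{-1/p}\|a\|_p .
\]
In case (b) take $B=\sum_na_n\delta_n$ with $0\le a\in\ell^p\setminus\ell^q$. For a finitely supported $y\ge0$ and small $\varepsilon>0$, let
\[
u(1-s)=\varepsilon^{-1/p}\sum_ny_n\1_{(2^{-n}-\varepsilon,2^{-n})}(s).
\]
Then $\|u\|_p=\|y\|_p$, and $\Phi_1u\ge\varepsilon^{-1/p}\sum_na_ny_n$ on $(0,\varepsilon)$. Admissibility would force $a\in\ell^q$. In case (c) take $Bv=\sum_nv_n\delta_n$, and multiply the $n$-th term of $u$ by the unit vector $e_n$. Admissibility would give $\|y\|_1\le\|\Phi_1\|\|y\|_p$ for all such $y$, which is false.

\emph{Case (a) with $r>p$, and case (d).} Let $T(t)f=f(\cdot-t)$ on $L^r(\R/2\pi\Z)$, with normalized measure. Let $k$ be a trigonometric polynomial with $|\widehat k|\le1$, and put $b=k(N\cdot)$ with $N\in\N$. Then
\[
R(\lambda,A)b=\sum_j\frac{\widehat k(j)}{\lambda+ijN}\,e^{ijN\cdot}.
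\]
At most one $j$ satisfies $|\im\lambda+jN|<N/2$. So, for $\re\lambda\ge1$ and large $N$,
\[
(\re\lambda)^{1/p}\|R(\lambda,A)b\|\le1+(N/2)^{-1/q}\sum_j|\widehat k(j)|\le2 .
\]
Up to a reflection and a constant, $\Phi_{2\pi}$ is convolution with $b$. Testing on functions $g(N\cdot)$ shows that $\|\Phi_{2\pi}\|$ is at least the norm of convolution with $k$ from $L^p$ to $L^r$. For $r>p$ this norm is unbounded along the Fej\'er kernels, which are positive. For $r=p<2$ it is unbounded over real $k$, because not every bounded sequence is a Fourier multiplier of $L^p$. Choose such elements $b_n$ with $\|\Phi_{2\pi}\|\ge4^n$. Then $B=(2^{-n}b_n)_n$, on the $\ell^r$-sum of copies of the space, has the required properties.

\emph{Case (a) with $r<p$.} On $\ell^r$ let $D(t)=\operatorname{diag}(e^{-2^jt})_{j\ge1}$ and $B=(2^{j/q})_j$. Condition \eqref{W} holds because
\begin{equation}\label{diag}
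\sum_j\frac{2^{j/q}}{\lambda+2^j}\lesssim\lambda^{-1/p}.
\end{equation}
The input $u_n(1-s)=s^{-1/p}\1_{[2^{-n},1]}(s)$ has $\|u_n\|_p^p=n\log2$. The state $y=\Phi_1u_n\ge0$ satisfies $y_j\gtrsim1$ for $j\le n$. Thus $\|y\|_r/\|u_n\|_p\to\infty$.

\emph{Case (e).} Let $Q_{ij}=(i-j)^{-1}$ for $i>j\ge1$, and $Q_{ij}=0$ otherwise. On $\ell^p\oplus_p\ell^p$ define
\[
T(t)=\begin{pmatrix}D(t)&0\\ K(t)&D(t)\end{pmatrix},\qquad K(t)=QD(t)-D(t)Q .
\]
Entrywise,
\[
K(t)=\sum_{k\ge1}\big(e^{-2^kt}-e^{-2^{k+1}t}\big)Q^{(k)},\qquad Q^{(k)}_{ij}=\1_{\{j\le k<i\}}Q_{ij}.
\]
Hilbert's inequality gives $\|Q^{(k)}\|\le\pi/\sin(\pi/p)$. The coefficients are positive for $t>0$. For $\re t>0$, the sum of their moduli is at most $|t|/\re t$. The vectors $\phi_j=(e_j,Qe_j)\ge0$ have equal norms. Both $\phi_j$ and $(0,e_j)$ are eigenvectors of $T(t)$ with eigenvalue $e^{-2^jt}$, and all these vectors span a dense subspace. Hence $\T$ is a positive bounded analytic semigroup.

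The series $B=\sum_j2^{j/q}\phi_j$ converges in $X_{-1}$, and \eqref{W} follows from \eqref{diag}. With $u_n$ and $y$ as above, $\Phi_1u_n=(y,Qy)$, and $(Qy)_i\gtrsim\log i$ for $i\le n$. Thus $\|\Phi_1u_n\|/\|u_n\|_p\gtrsim\log n$.
\end{proof}

Theorem \ref{main} and cases (a), (b) combine into the following classification.

\begin{theorem}\label{sharp}
Let $1<p<\infty$ and $1\le r<\infty$. Then the following assertions are equivalent:
\begin{itemize}
\item[(i)] For every positive contraction semigroup on an $L^r$-space, every positive $B:\R^n\to X_{-1}$ satisfying \eqref{W} is $L^p$-admissible.
\item[(ii)] $r=p\le2$.
\end{itemize}
\end{theorem}

\section{Application}\label{S5}
The Staffans--Weiss perturbation theorem \cite[Chapter 7]{Staf} and its positive version in \cite{EG} assume that the control operator is admissible. For rank-one feedback we can now replace this assumption by a resolvent estimate.

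Let $b\in X_{-1,+}$ and $Z=D(A)+\R\,R(\lambda,A_{-1})b$. The space $Z$ does not depend on $\lambda$. Let $\Gamma:Z\to\R$ be linear and nonnegative on $Z\cap X_+$. Put $C=\Gamma|_{D(A)}$, $\mathbf H(\lambda)=\Gamma R(\lambda,A_{-1})b$, and
\[
\mathcal Az=A_{-1}z+b\,\Gamma z,\qquad D(\mathcal A)=\{z\in Z:\ A_{-1}z+b\,\Gamma z\in X\}.
\]

\begin{theorem}\label{feedback}
Let $1<p\le2$ and let $\T$ be a positive semigroup on $X=L^p(\mu)$ with $\|T(t)\|\le e^{\omega t}$. Assume that $C$ is $L^p$-admissible and that $\mathbf H(\lambda_0)<1$ for some $\lambda_0>\omega$. If
\begin{equation}\label{Wb}
\|R(\lambda,A_{-1})b\|=O(\lambda^{-1/p})\qquad(\lambda\to+\infty),
\end{equation}
then $\mathcal A$ generates a positive $C_0$-semigroup. If $\liminf_{\lambda\to+\infty}\lambda^{1/q}\|CR(\lambda,A)\|>0$, then \eqref{Wb} is also necessary for $\mathcal A$ to be a generator.
\end{theorem}
\begin{proof}
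We have $\mathbf H\ge0$. For $k\ge1$, the resolvent identity gives
\[
(-1)^k\mathbf H^{(k)}(\lambda)=k!\,CR(\lambda,A)^kR(\lambda,A_{-1})b\ge0 .
\]
In particular $0\le\mathbf H(\lambda)<1$ for $\lambda\ge\lambda_0$. For such $\lambda$, the equation $(\lambda-\mathcal A)z=x$ means that $z=R(\lambda,A)x+R(\lambda,A_{-1})b\,\Gamma z$. Applying $\Gamma$ and solving for $\Gamma z$, we find that $\lambda\in\rho(\mathcal A)$ and
\begin{equation}\label{res}
R(\lambda,\mathcal A)=R(\lambda,A)+(1-\mathbf H(\lambda))^{-1}R(\lambda,A_{-1})b\,CR(\lambda,A).
\end{equation}
All terms are positive, so $\|R(\lambda,A_{-1})b\|\,\|CR(\lambda,A)\|\le\|R(\lambda,\mathcal A)\|$. For a generator the right-hand side is $O(1/\lambda)$. This proves the last assertion.

Now assume \eqref{Wb}. By Corollary \ref{finite}, $b$ is $L^p$-admissible, and the usual feedback construction applies. By Bernstein's theorem, $\mathbf H$ is the Laplace transform of a positive measure on $[0,\infty)$. Convolution with this measure is a positive operator $\mathbb F$ on $e^{\lambda_0\cdot}L^p(\R_+)$, of norm at most $\mathbf H(\lambda_0)<1$. The map $x\mapsto CT(\cdot)x$ extends to a bounded positive operator $\mathcal O$ from $X$ into that space. Hence
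\[
\mathcal T(t)x=T(t)x+\Phi_t(I-\mathbb F)^{-1}\mathcal Ox
\]
defines a positive, strongly continuous and exponentially bounded family. Its Laplace transform is \eqref{res} for large $\lambda$. A strongly continuous family whose Laplace transform is the resolvent of an operator is the $C_0$-semigroup generated by that operator \cite[Theorem 3.1.7]{ABHN}. This completes the proof.
\end{proof}

As an illustration, let $V=[v_{\min},v_{\max}]\subset(0,\infty)$ and consider
\[
\partial_tz(t,x,v)=v\,\partial_xz(t,x,v)+b\int_Vv'z(t,0,v')\,dv',\qquad z(t,1,v)=0,
\]
on $X=L^p((0,1)\times V)$, $1<p\le2$. The outgoing flux is reinjected according to a finite positive measure $b=b_v(dy)\,dv$ on $(0,1]\times V$, which may be singular. Put
\[
g_\lambda(x,v)=\frac1v\int_{(x,1]}e^{-\lambda(y-x)/v}\,b_v(dy),
\]
and assume that $g_1\in X$. Then $b\in X_{-1,+}$ and $R(\lambda,A_{-1})b=g_\lambda$, where $A$ generates the free streaming semigroup.

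Let $\Gamma f=\int_Vvf(0+,v)\,dv$. Extending $f$ by zero, we have $CT(t)f=\int_Vvf(vt,v)\,dv$. So $C$ is $L^p$-admissible by Minkowski's inequality. The functional $CR(\lambda,A)$ is integration against $e^{-\lambda x/v}$, and its norm is comparable to $\lambda^{-1/q}$ for large $\lambda$. Finally, $\mathbf H(\lambda)=\int e^{-\lambda y/v}\,db\to0$. By Theorem \ref{feedback}, the equation is governed by a $C_0$-semigroup on $X$ if and only if $\|g_\lambda\|_p^p=O(1/\lambda)$.

\section{Conclusion}
For positive contraction semigroups on $L^p$ with $1<p\le2$, one resolvent estimate on the real axis characterizes the admissible positive control operators on $AM$-spaces, in particular those with finitely many inputs. The dual statement holds for observation operators when $2\le p<\infty$. These ranges are exact, and the criterion yields a generation theorem for critical rank-one feedback. We have not determined which input lattices other than $AM$-spaces are allowed, nor which condition should replace \eqref{W} for control operators when $p>2$.

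\end{document}
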